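# Smoothing Spline Estimation of a Skew-Normal Location When the Data Are Normal

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The location of a skew-symmetric density with a normal symmetric part can be estimated by fitting a cubic smoothing spline to the logit of the skew function and maximizing the profile likelihood. We determine what this estimator does when the data are exactly normal. Suppose that the smoothing parameter is nonrandom and gives of order $n^{\alpha}$ effective degrees of freedom, $0<\alpha<1/4$. We obtain the limit distribution for every such $\alpha$ except the two transition points $1/12$ and $2/17$. At the usual order $\alpha=1/5$, the rate is $n^{-9/80}(\log n)^{-1/16}$ and the limiting density is proportional to $e^{-t^8}$. The coverage of the 95% profile likelihood confidence set tends to 97.5% for $\alpha<1/12$ and to zero for $1/12<\alpha<1/4$. Moreover, among finitely many smoothing parameters of the non-transitional orders, cross validation of the skew function alone asymptotically selects the location estimate farthest from the truth.

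Key words and phrases: Approximate cross validation, Profile likelihood, Singular information, Skew-symmetric distribution, Smoothing spline.

JEL classification: C13, C14.

## 1. Introduction

A skewed model is usually fitted without knowing whether the population is skewed, so it matters how the fitting procedure behaves when there is no skewness to find. Starting from the skew-normal distribution of Azzalini [2], Wang *et al.* [19] formed the skew-symmetric family. With a normal symmetric part, its density is

$$\frac{2}{\sigma}\,\phi\Big(\frac{x-\mu}{\sigma}\Big)\,\pi\Big(\frac{x-\mu}{\sigma}\Big),$$

where the skew function satisfies $0\le\pi(z)=1-\pi(-z)\le1$. The normal distribution is the case $\pi(\cdot)\equiv1/2$.

For parametric skew functions this case is well understood. The Fisher information may be singular, and Rotnitzky *et al.* [16] developed the likelihood theory for such points. In their theory the likelihood ratio can converge to a mixture of chi-squares, and a higher-order term can decide the sign of the estimator. Chiogna [7] obtained the rate $n^{-1/6}$ for the skew-normal family. Hallin and Ley [8] showed that the local rate at symmetry in smooth parametric skew-symmetric families is never slower than $n^{-1/8}$. The rate $n^{-1/8}$ also occurs in normal mixtures with unknown variance [4].

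For an unspecified skew function, Ma *et al.* [13] and Ma and Hart [14] proposed semiparametric estimators of $(\mu,\sigma)$. Chang *et al.* [3] fitted an odd smoothing spline to the logit of $\pi(\cdot)$, maximized the profile likelihood, and chose the smoothing parameter by approximate cross validation. For asymptotic normality they appealed to Murphy and van der Vaart [15], whose theorem requires nonsingular efficient information. Related theory for regular models can be found in [1, 5, 17]. At the normal distribution, however, the score for $\mu$ is odd and is also a score for the skew function. The efficient information for $\mu$ is therefore zero. To our knowledge, no limit distribution has been derived at this point for a profile estimator with a nonparametric skew function.

In this article we derive it for the cubic spline estimator of [3], with a nonrandom smoothing parameter giving of order $n^\alpha$ degrees of freedom, where $0<\alpha<1/4$ and $\alpha\ne1/12,\,2/17$. The question is suggested by a coincidence in their construction. About any center, the logit skew function of a normal density is exactly linear, and linear functions are not penalized. The spline can therefore follow a wrong location at no cost. Meanwhile, the amount of noise that it fits oscillates rapidly with the location. For $\alpha>1/12$ this oscillation determines the estimator, whose rate is then slower than the parametric worst case $n^{-1/8}$.

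Section 2 defines the estimator and gives its limit distributions. Section 3 treats confidence sets and the choice of smoothing parameter, and Section 4 concludes. The proofs are in the appendices.

## 2. Method and Large Sample Properties

Let $L(t)=e^t/(1+e^t)$ and $J(g)=\int_{\mathbb R}(g'')^2$. Let $W$ be the space of functions with locally absolutely continuous derivative and $J(g)<\infty$, and let $W_O$ be its odd subspace. Given $\mu$, the smoothing spline estimator of the logit skew function is

$$\hat g_\mu=\underset{g\in W_O}{\arg\min}\Big[-\frac1n\sum_{i=1}^n\log L\{g(X_i-\mu)\}+\lambda^2J(g)\Big].\tag{1}$$

This is problem (2) of [3] in the cubic case, with roughness measured on the scale of the data and with $\lambda$ free of $(\mu,\sigma)$. Integrating the penalty over any symmetric interval containing the centered data gives the same fitted values. A fixed rescaling of the data only multiplies $\lambda$ by a constant; data-dependent rescalings are not considered.

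The maximizing scale is given by $\hat\sigma_\mu^2=n^{-1}\sum(X_i-\mu)^2$. Up to a constant, the profile log-likelihood of [3], which does not include the penalty, is

$$\ell(\mu)=-\frac n2\log\hat\sigma^2_\mu+\sum_{i=1}^n\log L\{\hat g_\mu(X_i-\mu)\}.\tag{2}$$

Where (1) has no solution, the last sum may be assigned any nonpositive value. Let $\hat\mu$ be any estimator with $\ell(\hat\mu)\ge\sup_{\mu\in\mathbb R}\ell(\mu)-1/n$.

**Assumption A.** The $X_i$ are independent $N(\mu_0,\sigma_0^2)$, the sequence $\lambda=\lambda_n$ is nonrandom, and
$$K:=\sigma_0^{3/4}\lambda^{-1/2}\asymp n^{\alpha},\qquad 0<\alpha<1/4.$$

The number $K$ is the order of the effective degrees of freedom. The choice $\lambda\asymp n^{-2/5}$, which gives the best bound in Theorem 1 of [3], corresponds to $\alpha=1/5$. Define

$$a(t)=\frac1{1+t^4}-\frac1{2(1+t^4)^2},\qquad\kappa(z)=\{\phi(z)/8\}^{1/4},$$

$$\rho(s)=\frac1{4\pi}\iint\kappa(z)\,a(t)^2\cos\{2s\kappa(z)t\}\,dt\,dz,$$

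and put $v_0=\rho(0)\approx0.102$ and $v_2=-\rho''(0)\approx0.0266$. With $H_4(x)=x^4-6x^2+3$, the kurtosis statistic is

$$Z_n=(24n)^{-1/2}\sum_{i=1}^nH_4\{(X_i-\mu_0)/\sigma_0\}.$$

Let $Z\sim N(0,1)$ and $U\sim N(0,v_2)$ be independent. Odd roots below are real roots.

**Theorem 1.** *Under Assumption A, let $d_n=(\hat\mu-\mu_0)/\sigma_0$.*

*(i) If $0<\alpha<1/12$, then, jointly,*
$$n^{1/8}d_n\,1\{Z_n>0\}\Rightarrow\operatorname{sgn}(U)\,(6Z^2)^{1/8}\,1\{Z>0\},$$
$$n^{1/6}K^{-1/2}d_n\,1\{Z_n\le0\}\Rightarrow\Big(\frac{\sqrt6\,U}{4|Z|}\Big)^{1/3}1\{Z<0\}.$$

*(ii) If $1/12<\alpha<2/17$, then $n^{1/7}K^{-3/14}d_n\Rightarrow(3U/2)^{1/7}$.*

*(iii) If $2/17<\alpha<1/4$, put*
$$h_n=\Big\{\frac{(17\alpha-2)\log n}{8}\Big\}^{1/2},\qquad r_n=\Big\{\frac{12(v_0K)^{1/2}}{n\,h_n}\Big\}^{1/8}.$$
*Then $d_n/r_n$ converges in distribution to the law with density $e^{-t^8}/\{2\Gamma(9/8)\}$.*

In case (i) the estimator has two rates, each with probability tending to one half, and the sign of the kurtosis statistic decides between them. The usual order $\alpha=1/5$ falls under case (iii), with $r_n\asymp n^{-9/80}(\log n)^{-1/16}$.

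The three cases have a common explanation. Take $\mu_0=0$ and $\sigma_0=1$. The logit skew function about $\mu$ is

$$\log\{\phi(\mu+y)/\phi(\mu-y)\}=-2\mu y,$$

which has no roughness. Expanding the spline around this line gives, in a sense made precise by Lemmas 1 and 2,

$$\ell(\mu)-\ell(0)\approx-\frac{n\mu^8}{12}+\Big(\frac n6\Big)^{1/2}Z_n\mu^4+F(\mu)-F(0).$$

Here $F$ is a centered stationary process with covariance close to $K\rho\{K(\mu-\nu)\}$. It measures how much more of the smoothed sampling noise is odd about $\mu$ than even about $\mu$. Its slope is of order $K^{3/2}$, which overtakes the kurtosis term when $K$ passes $n^{1/12}$. When $K$ passes $n^{2/17}$, many peaks of $F$ compete, and the estimator is found at an extreme one.

## 3. Inference Issues

### 3.1 Profile Likelihood Confidence Sets

Put $\Lambda_n=2\{\ell(\hat\mu)-\ell(\mu_0)\}$. The profile likelihood confidence set of nominal level $1-p$ contains $\mu_0$ when $\Lambda_n$ is at most the $1-p$ quantile of $\chi_1^2$.

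**Theorem 2.** *Under Assumption A, in cases (i), (ii) and (iii) of Theorem 1, respectively,*
$$\Lambda_n\Rightarrow\{\max(Z,0)\}^2,\qquad\frac{n^{1/7}\Lambda_n}{K^{12/7}}\Rightarrow\frac74\Big(\frac32\Big)^{1/7}|U|^{8/7},\qquad\frac{\Lambda_n}{2h_n(v_0K)^{1/2}}\to_P1.$$
*For $0<p<1$, the coverage tends to $1-p/2$ if $0<\alpha<1/12$, and to zero for every $\alpha\in(1/12,1/4)$.*

For comparison, Andresen and Spokoiny [1] found a critical dimension of order $n^{1/3}$ for the Wilks phenomenon in regular profile problems. Here coverage is lost at order $n^{1/12}$, well below the usual amount of flexibility.

### 3.2 Selection by Cross Validation

The algorithm of [3] computes an estimate $\hat\mu_j$ for each member of a grid $\lambda_1,\dots,\lambda_m$. It then compares the fits by an estimated relative Kullback–Leibler distance, which involves only the skew function and treats the location as known. Read literally, it selects the index $\hat\jmath$ minimizing

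$$\widehat{\mathrm{RKL}}_j=-\frac1n\sum_{i=1}^n\log L\{\hat g_j^{[i]}(X_i-\hat\mu_j)\}.$$

For exact cross validation, $\hat g_j^{[i]}$ solves (1) at $(\hat\mu_j,\lambda_j)$ with the average taken over the sample without $X_i$. For approximate cross validation, it is the result of one Newton step for that problem, started at the full-sample fit.

**Theorem 3.** *Let $m$ be fixed, and let $\lambda_1,\dots,\lambda_m$ satisfy Assumption A with exponents $\alpha_1<\dots<\alpha_m$, none equal to $1/12$ or $2/17$. For either version of cross validation,*
$$\widehat{\mathrm{RKL}}_j=\log2-\frac{(\hat\mu_j-\mu_0)^2}{2\sigma_0^2}\{1+o_P(1)\}.$$
*Consequently $|\hat\mu_{\hat\jmath}-\mu_0|/\max_j|\hat\mu_j-\mu_0|\to_P1$. If $\alpha_m>1/12$, then $P(\hat\jmath=m)\to1$.*

A wrong center makes the sign of $X_i-\mu$ easier to predict from its absolute value, and the criterion rewards this. In particular, if the smallest member of such a grid has order $n^{-2/5}$, the complete algorithm has the rate $n^{-9/80}(\log n)^{-1/16}$, even when another member attains $n^{-1/8}$.

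## 4. Concluding Remarks

The slow rates above belong to the estimator and are not lower bounds for the problem, as case (i) shows. Theorem 3 comes from omitting the normal factor of the likelihood. This is harmless when the location is fixed, but not when it changes with $\lambda$. Restoring the factor cancels the leading term in Theorem 3; we have not analyzed the resulting rule.

Our results do not give the limit distributions at $\alpha=1/12$ or $2/17$, and they do not cover $\alpha\ge1/4$ or other symmetric densities. Since the exponents are small, the three cases need not be clearly separated at moderate sample sizes.

## Appendix A. Proof of Theorems 1 and 2

Standardizing the data replaces $\lambda^2$ by $\lambda^2\sigma_0^{-3}$. In all appendices we therefore take $\mu_0=0$, $\sigma_0=1$ and $\lambda^2=K^{-4}$.

We write $x\lesssim y$, or $x=\tilde O(y)$, if for every $\epsilon>0$ we have $|x|\le n^\epsilon y$ for all large $n$. For random quantities this is required with probability tending to one. Such bounds hold simultaneously over $\mu,\nu\in[-2,2]$ and the other displayed arguments. A quantity is *polynomially small* if it is $\tilde O(n^{-c})$ for some $c>0$. Let $[\mu]$ be $\mu$ rounded toward zero to the grid $n^{-2}\mathbb Z$.

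Let $\xi$ be Gaussian white noise on $L^2(\mathbb R)$. For a symmetric Hilbert–Schmidt operator $\mathsf C$ with eigenpairs $(c_j,f_j)$, put $q(\mathsf C)=\sum c_j\{\xi(f_j)^2-1\}$. This is linear in $\mathsf C$, and

$$\mathrm E\,q(\mathsf C_1)q(\mathsf C_2)=2\operatorname{tr}(\mathsf C_1\mathsf C_2),\qquad P\{|q(\mathsf C)|>x\|\mathsf C\|_{HS}\}\le Ce^{-cx}.\tag{3}$$

Hence $q(\mathsf C)\lesssim\|\mathsf C\|_{HS}$ simultaneously for polynomially many operators.

The proof rests on two lemmas, proved in Appendices C and D. The nonrandom symmetric operators $\mathsf C_\mu$ and $\mathsf C'$ are defined in Appendix C, and $F(\mu)=q(\mathsf C_\mu)$.

**Lemma 1.** *Under Assumption A:*

*(a) $\|\mathsf C_\mu\|_{op}\le1$ and $\|\mathsf C_\mu\|_{HS}\lesssim K^{1/2}$;*

*(b) $\|\mathsf C'\|_{op}\lesssim K$ and $\|\mathsf C_\mu-\mathsf C_0-\mu\mathsf C'\|_{HS}\lesssim K^{5/2}\mu^2$;*

*(c) $2\operatorname{tr}(\mathsf C_\mu\mathsf C_\nu)=K\rho\{K(\mu-\nu)\}+\tilde O(K^{3/4}+K^{5/4}|\mu-\nu|)$.*

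**Lemma 2.** *Under Assumption A, for each $n$ the sample and $\xi$ can be constructed together so that $Z_n=\xi(f_*)+o_P(1)$ for a fixed unit vector $f_*$, and*

$$\begin{aligned}\ell(\mu)-\ell(0)={}&-nD(\mu)+(n/6)^{1/2}Z_n\mu^4+F([\mu])-F(0)\\&+\tilde O\big(n^{1/2}|\mu|^5+K\mu^2+K^{1/2}|\mu|+K^{5/2}n^{-1/2}\big).\end{aligned}\tag{4}$$

*Here $D$ is a fixed even function with $D(\mu)=\mu^8/12+O(\mu^{10})$ and $D(\mu)\ge c\mu^8$ on $[-2,2]$.*

**Step 1: Localization.** Let $\bar X$ be the sample mean and $s_n^2=\hat\sigma^2_{\bar X}$. The sum in (2) is nonpositive. At $\mu=\bar X$ it is at least $-n\log2$, by comparison with $g=0$ in (1). Hence $s_n^2+(\hat\mu-\bar X)^2\le4s_n^2e^{2/n^2}$, and $|\hat\mu|\le2$ with probability tending to one.

By (3), (4) and Lemma 1(a), $n\hat\mu^8\lesssim n^{1/2}\hat\mu^4+K\hat\mu^2+K^{1/2}$. Since $K^4\le n$, it follows that $n\hat\mu^8\lesssim K^{1/2}$. We may thus restrict attention to

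$$|\mu|\le\delta_n:=n^\eta K^{1/16}n^{-1/8},$$

where $\eta>0$ is fixed and as small as needed.

**Step 2: The slope.** Put $U_n=K^{-3/2}q(\mathsf C')$. At $\mu=K^{-21/20}$, Lemma 1(c) gives $\operatorname{Var}\{F(\mu)-F(0)\}\sim v_2K^{9/10}$. By Lemma 1(b), $F(\mu)-F(0)-K^{9/20}U_n$ has variance $\tilde O(K^{4/5})$. Thus $\operatorname{Var}U_n\to v_2$.

Let $\mathsf P$ be the projection onto the orthogonal complement of $f_*$. The operator $\mathsf C'-\mathsf P\mathsf C'\mathsf P$ has rank at most two and norm $\tilde O(K)$. So $U_n=K^{-3/2}q(\mathsf P\mathsf C'\mathsf P)+o_P(1)$. The leading term is independent of $\xi(f_*)$. It is a weighted sum of independent centered chi-squares whose largest weight is $\tilde O(K^{-1/2})$. Lyapunov's theorem gives $(Z_n,U_n)\Rightarrow(Z,U)$.

**Step 3: Cases (i) and (ii).** If $\alpha<2/17$, then $K\delta_n$ is polynomially small. Also $n^{1/2}\delta_n^4=n^{4\eta}K^{1/4}$ and $K^{5/2}n^{-1/2}=O(n^{-7/34})$. Lemma 1(b), (3) and (4) give, uniformly for $|\mu|\le\delta_n$,

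$$\ell(\mu)-\ell(0)=-nD(\mu)+(n/6)^{1/2}Z_n\mu^4+K^{3/2}\mu\{U_n+o_P(1)\}+o_P(n^{-1/6}).\tag{5}$$

By an almost sure representation, we may treat $(Z_n,U_n)$ as converging to $(Z,U)$, both nonzero, and the $o_P$ terms as $o$ terms. In each rescaling below, the criterion converges locally uniformly and is bounded above by a fixed function tending to $-\infty$ as $|t|\to\infty$. The maxima therefore converge, and the rescaled estimator approaches the set of maximizers of the limit.

Let $\alpha<1/12$. With $\mu=n^{-1/8}t$, the limit of (5) is $-t^8/12+Zt^4/\sqrt6$. Its maximum is $\{\max(Z,0)\}^2/2$. If $Z>0$, the maximizers satisfy $|t|=(6Z^2)^{1/8}$. Moreover, since $D$ is even,

$$-1/n\le\ell(\hat\mu)-\ell(-\hat\mu)=2K^{3/2}\hat\mu\{U+o(1)\}+o(n^{-1/6}),$$

so $\hat\mu$ eventually has the sign of $U$.

If $Z<0$, put $\mu=K^{1/2}n^{-1/6}t$ and divide (5) by $K^2n^{-1/6}$. The limit is $-|Z|t^4/\sqrt6+Ut$, whose maximizer is the one stated in (i).

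Let $1/12<\alpha<2/17$. Put $\mu=K^{3/14}n^{-1/7}t$ and divide (5) by $K^{12/7}n^{-1/7}$, which tends to infinity. The limit is $-t^8/12+Ut$. Its maximizer is $(3U/2)^{1/7}$ and its maximum is $(7/8)(3/2)^{1/7}|U|^{8/7}$.

**Step 4: A Gaussian version of case (iii).** The function $\rho$ is a mixture of cosines and hence a covariance function. Its fourth spectral moment is finite, because $a(t)^2=O(t^{-8})$. Integration by parts in $t$ gives

$$|\rho(s)|\le C\int\min\{\kappa(z),|s|^{-1}\}\,dz\le C|s|^{-1/2}.$$

Let $Y$ be a centered stationary Gaussian process with covariance $\rho/v_0$ and continuously differentiable paths. Put $N=Kr_n$, so that $2\log N\sim h_n^2$, and

$$b_n=(2\log N)^{1/2}+(2\log N)^{-1/2}\log\{(v_2/v_0)^{1/2}/(2\pi)\}.$$

We use the following consequence of the Poisson limit for high local maxima [11, Chapter 9]. It applies to standardized stationary Gaussian processes with finite fourth spectral moment and covariance $o(1/\log s)$. For finitely many disjoint bounded intervals $I_i$,

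$$P\Big[\sup_{t\in I_i}h_n\{Y(Nt)-b_n\}\le y_i\text{ for all }i\Big]\to\exp\Big(-\sum_i|I_i|e^{-y_i}\Big).\tag{6}$$

By Rice's formula, such a supremum over a unit interval exceeds $y\ge0$ with probability at most $Ce^{-y/2}$, uniformly for large $n$.

Fix $x$. Let $M_1$ and $M_2$ be the suprema of $h_n\{Y(Nt)-b_n\}-t^8$ over $t\le x$ and $t>x$, respectively, within $|t|\le\delta_n/r_n$. Summing the Rice bound over unit intervals shows that large $|t|$ contribute negligibly. On a bounded range, bracket $t^8$ between step functions and apply (6). This gives

$$P(M_1\le y_1,\ M_2\le y_2)\to\exp(-m_1e^{-y_1}-m_2e^{-y_2}),\tag{7}$$

where $m_1=\int_{-\infty}^xe^{-t^8}dt$ and $m_2=\int_x^\infty e^{-t^8}dt$. Since $\sup_{|s|\le2K}|Y'(s)|=O_P(K)$, restricting $r_nt$ to the grid changes $M_1$ and $M_2$ by $o_P(1)$.

**Step 5: Transfer to $F$.** We use the interpolation and smooth maximum argument of [6, 9]. For the grid points $\mu_j$ in $[-\delta_n,\delta_n]$, put

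$$\bar F_j=\frac{F(\mu_j)}{(v_0K)^{1/2}},\qquad Y_j=Y(K\mu_j),\qquad\Gamma_{jk}=\frac{2\langle\mathsf C_{\mu_j}\xi,\mathsf C_{\mu_k}\xi\rangle}{v_0K},$$

with $Y$ independent of $\xi$. Gaussian integration by parts gives $\mathrm E\bar F_jf(\bar F)=\sum_k\mathrm E\,\Gamma_{jk}\partial_kf(\bar F)$ for $f$ with bounded derivatives. Differentiating $\mathrm Ef(\sqrt s\,\bar F+\sqrt{1-s}\,Y)$ in $s$ therefore yields

$$|\mathrm Ef(\bar F)-\mathrm Ef(Y)|\le\frac12\Big(\sup\sum_{j,k}|\partial_{jk}f|\Big)\,\mathrm E\max_{j,k}|\Gamma_{jk}-\mathrm EY_jY_k|.\tag{8}$$

Since $\|\mathsf C_\mu\mathsf C_\nu\|_{HS}\lesssim K^{1/2}$, (3) and Lemma 1(c) bound the last expectation by $\tilde O(K^{-1/4}+K^{1/4}\delta_n)$. This is polynomially small, because $\delta_n\le n^\eta K^{-7/16}$.

Replace each of the two grid maxima $\max_jz_j$ by $\theta^{-1}\log\sum_je^{\theta z_j}$, with $\theta=(\log n)^2$. The error is $O(1/\log n)$. If $f$ is a fixed bounded function of these two smooth maxima with bounded first and second derivatives, then $\sum|\partial_{jk}f|\le C(\log n)^3$. By (8), the limit (7) also holds with $\bar F_j$ in place of $Y_j$.

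For $|\mu|\le\delta_n$, the kurtosis term, the difference $nD(\mu)-n\mu^8/12$ and the remainder in (4) are all polynomially small after division by $K^{1/2}$. Thus, uniformly,

$$h_n\Big\{\frac{\ell(\mu)-\ell(0)+F(0)}{(v_0K)^{1/2}}-b_n\Big\}=h_n\Big\{\frac{F([\mu])}{(v_0K)^{1/2}}-b_n\Big\}-\Big(\frac{[\mu]}{r_n}\Big)^8+o_P(1).\tag{9}$$

Under the limit law in (7), ties have probability zero, and the first coordinate is the larger with probability $m_1/(m_1+m_2)$. This is therefore the limit of $P([\hat\mu]\le xr_n)$, which proves Theorem 1(iii). The maximum of (9) is $O_P(1)$, while $F(0)=O_P(K^{1/2})$ and $b_n\sim h_n$. This gives the third limit in Theorem 2.

The coverage statements follow, except at $\alpha=2/17$. There, (4) and Lemma 1(b) give

$$\ell(\pm n^{-1/8})-\ell(0)=O_P(1)\pm K^{3/2}n^{-1/8}\{U_n+o_P(1)\},$$

so again $\Lambda_n\to_P\infty$. □

## Appendix B. Proof of Theorem 3

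The following lemma is proved in Appendix D.

**Lemma 3.** *Under Assumption A, the exact and the one-step delete-one fits both satisfy*
$$\frac1n\sum_{i=1}^n\big|\hat g_\mu^{[i]}(X_i-\mu)+2\mu(X_i-\mu)\big|\lesssim(K/n)^{1/2}.$$

The function $\log L$ is 1-Lipschitz, and $-\log L(-2t)=\log2+t+\log\cosh t$. Uniformly for $|\mu|\le2$, the cross-validation criterion at $\mu$ is therefore

$$\log2+\mu(\bar X-\mu)+\tfrac12\mu^2\hat\sigma_\mu^2+O_P(\mu^4)+\tilde O(n^{-3/8})=\log2-\tfrac12\mu^2+O_P(\mu^4)+\tilde O(n^{-3/8}).$$

By Theorem 1, $\hat\mu_j\to_P0$ and $n^{1/3}\hat\mu_j^2\to_P\infty$. This proves the expansion and the assertion about the largest error.

The exponent of $n$ in the rate of Theorem 1 is at most $-1/8$ in case (i). It equals $(3\alpha-2)/14$ in case (ii) and $(\alpha-2)/16$ in case (iii). It thus exceeds $-1/8$ and increases strictly for $\alpha>1/12$. The limits in (ii) and (iii) have no atom at zero. Hence $\alpha_m>1/12$ implies $\hat\mu_j/\hat\mu_m\to_P0$ for all $j<m$, and the last assertion follows. □

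## Appendix C. The Smoothing Operator and Proof of Lemma 1

Put $T=(\log n)^{2/3}$. For fixed $c,C>0$ we have $e^{CT}\lesssim1$, and $\int_{|y|>T-2}e^{C|y|}\phi(y)^c\,dy$ decays faster than every power of $n$. Define

$$\omega_\mu(y)=\frac{e^{-\mu^2/2}\phi(y)}{4\cosh(\mu y)},\qquad\|u\|_\mu^2=\int\omega_\mu u^2+2K^{-4}J(u).$$

This is a Hilbert norm on $W$. Let $k(y)=K\kappa(y)$, so that $\omega_0=2K^{-4}k^4$. Then $1/k$ is the local bandwidth in the sense of Silverman [18]. Put $\bar k=\max(k,1)$ and $\gamma_j=K^2\bar k^{\,j-3/2}$ for $j=0,1$.

**Pointwise bounds.** On an interval $I$ of length $w$, the scaled Sobolev inequality reads

$$\sup_I|u^{(j)}|^2\le C\Big\{w^{-1-2j}\int_Iu^2+w^{3-2j}\int_I(u'')^2\Big\},\qquad j=0,1.$$

It gives, for $j=0,1$,

$$|u^{(j)}(y)|\le CK^2(1+y^2)\|u\|_\mu\quad(y\in\mathbb R),\qquad u^{(j)}(y)\lesssim\gamma_j(y)\|u\|_\mu\quad(|y|\le T).\tag{10}$$

For the first bound, take $I=[0,1]$ and use Taylor's formula. The second follows from the first if $k(y)<1$. Otherwise take an interval of length $1/k(y)$ containing $y$, on which $\omega_0(y)\lesssim\omega_\mu$.

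We also have

$$\int e^{C|y|}\phi(y)\{u^{(j)}(y)\}^2dy\lesssim K^{2j}\|u\|_\mu^2,\qquad j=0,1,2.\tag{11}$$

The case $j=2$ is immediate. For $j=0,1$ the range $|y|>T$ is handled by (10). On $[-T,T]$ use $\phi\lesssim\omega_\mu$, and for $j=1$ sum the Sobolev inequality over intervals of length $1/K$. In particular, $\|u\|_\nu\lesssim\|u\|_\mu$.

**Operators.** Define $\mathsf V_\mu:(W,\|\cdot\|_\mu)\to L^2(\mathbb R)$ by $\mathsf V_\mu u=\omega_\mu^{1/2}u$, and put

$$\mathsf S_\mu=\mathsf V_\mu\mathsf V_\mu^*,\qquad\mathsf A_\mu=\mathsf S_\mu-\tfrac12\mathsf S_\mu^2.$$

Then $0\le\mathsf S_\mu\le1$, and $\mathsf S_\mu$ commutes with the reflection $\mathsf Rf(y)=f(-y)$. With the translation $\tau_\mu f=f(\cdot-\mu)$ and $\partial=d/dy$, define

$$\mathsf C_\mu=-\tfrac12\tau_\mu\mathsf A_0\mathsf R\tau_{-\mu},\qquad\mathsf C'=\mathsf C_0\partial-\partial\mathsf C_0.$$

For multiplication by a function $b$ with $|b(y)|\le1+y^2$, (10) gives

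$$\|b\mathsf V_\mu\|_{HS}^2=\int b(y)^2\omega_\mu(y)\sup_{\|u\|_\mu\le1}u(y)^2\,dy\lesssim\int_{-T}^Tb^2k+n^{-1}\lesssim K.\tag{12}$$

Taking $b=1$ proves Lemma 1(a).

By (11), $\|\partial^j\mathsf V_0\|_{op}\lesssim K^j$ for $j=1,2$. Hence $\|\partial\mathsf C_0\|_{op}\lesssim K$ and $\|\partial^2\mathsf C_0\|_{HS}\lesssim K^{5/2}$. In Fourier variables, the kernel of $\mathsf C_\mu$ is that of $\mathsf C_0$ multiplied by $e^{-i\mu(t-t')}$. Taylor's formula and $(t-t')^2\le2t^2+2t'^2$ prove Lemma 1(b).

**Changing the weight.** Consider either family of weights $\omega_t$ or $\omega_0(\cdot-t)$, with the corresponding norms and operators. Let $b_t$ be the derivative in $t$ of the log weight. By (10), for fixed $n$ the norms are equivalent, and the inner product and the Hilbert–Schmidt operator $\mathsf V$ are differentiable in $t$. Differentiating the identity that defines $\mathsf V^*$ gives

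$$\frac{d\mathsf S}{dt}=\tfrac12(b_t\mathsf S+\mathsf Sb_t)-\mathsf Sb_t\mathsf S.$$

Its Hilbert–Schmidt norm is at most $2\|b_t\mathsf V\|_{HS}$, and its trace norm is at most $2\|b_t\mathsf V\|_{HS}\|\mathsf V\|_{HS}$. For the first family, $|b_t(y)|\le|t|(1+y^2)$. For the second, $b_t(y)=y-t$ and $\mathsf S=\tau_t\mathsf S_0\tau_{-t}$. Integrating in $t$ and using (12), we obtain

$$\begin{gathered}\|\mathsf A_\mu-\mathsf A_0\|_{tr}\lesssim K\mu^2,\qquad\|\mathsf A_\mu-\mathsf A_0\|_{HS}\lesssim K^{1/2}\mu^2,\\\|\tau_d\mathsf A_0-\mathsf A_0\tau_d\|_{HS}\lesssim K^{1/2}|d|\quad(d\in\mathbb R).\end{gathered}\tag{13}$$

**The covariance.** Put $d=\mu-\nu$. Since $\mathsf R\tau_{-d}=\tau_d\mathsf R$, (13) gives

$$2\operatorname{tr}(\mathsf C_\mu\mathsf C_\nu)=\tfrac12\operatorname{tr}(\tau_d\mathsf A_0\tau_d\mathsf A_0)=\tfrac12\operatorname{tr}(\mathsf A_0\tau_{2d}\mathsf A_0)+\tilde O(K|d|).\tag{14}$$

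We evaluate this trace with coherent states, a standard device [12, Chapter 12]. Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. In the complexified space, put

$$e_{z,t}(y)=K^{1/8}\chi\{K^{1/4}(y-z)\}e^{ity}.$$

By Plancherel's theorem, Hilbert–Schmidt operators satisfy

$$\operatorname{tr}(\mathsf B_1^*\mathsf B_2)=\frac1{2\pi}\iint\langle\mathsf B_1e_{z,t},\mathsf B_2e_{z,t}\rangle\,dz\,dt.$$

With $s=s(z,t)=[1+\{t/k(z)\}^4]^{-1}$, we claim that

$$\iint\|\mathsf S_0e_{z,t}-s\,e_{z,t}\|_2^2\,dz\,dt\lesssim K^{1/2}.\tag{15}$$

First let $k(z)\ge K^{1/2}$, which implies $|z|\le T$. Write $e=e_{z,t}$, and put

$$u=\frac{s\,\omega_0^{1/2}e}{\omega_0(z)},\qquad f=\omega_0^{-1/2}\big(\omega_0u+2K^{-4}u^{(4)}\big).$$

Integration by parts shows that $\mathsf V_0^*f=u$, so $\mathsf S_0f=s\,e\,\omega_0/\omega_0(z)$. On the support of $e$ we have $\omega_0/\omega_0(z)=1+\tilde O(K^{-1/4})$. Leibniz's rule and the definition of $s$ give

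$$\begin{aligned}\|\mathsf S_0e-se\|_2&\le\|f-e\|_2+\|\mathsf S_0f-se\|_2\\&\lesssim sK^{-1/4}+\frac{s}{k(z)^4}\sum_{j=1}^4K^{j/4}|t|^{4-j}\lesssim\frac{K^{-1/4}}{1+|t|/k(z)}.\end{aligned}$$

The square of this bound integrates to $\tilde O(K^{1/2})$.

Next consider $\Omega=\{z:k(z)<K^{1/2}\}$. We have $\int_\Omega\int s^2\,dt\,dz\le C\int_\Omega k\lesssim K^{1/2}$. Also $\|\mathsf S_0e\|_2\le\|\mathsf V_0^*e\|_0$, and Plancherel's theorem gives

$$\frac1{2\pi}\int_\Omega\int\|\mathsf V_0^*e_{z,t}\|_0^2\,dt\,dz=\|b\mathsf V_0\|_{HS}^2,\qquad b(y)^2=\int_\Omega|e_{z,0}(y)|^2dz\le1.$$

On the support of $b$ within $[-T,T]$ we have $k\lesssim K^{1/2}$. By (12), the last display is $\tilde O(K^{1/2})$. This proves (15).

The map $x\mapsto x-x^2/2$ is 1-Lipschitz on $[0,1]$. By the spectral theorem, (15) remains true with $\mathsf A_0$ and $a\{t/k(z)\}$ in place of $\mathsf S_0$ and $s$. Furthermore, $\iint a\{t/k(z)\}^2\,dz\,dt=O(K)$ and $\operatorname{Re}\langle e_{z,t},\tau_{2d}e_{z,t}\rangle=\cos(2td)+O(K^{1/4}|d|)$. The Cauchy–Schwarz inequality now gives

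$$\tfrac12\operatorname{tr}(\mathsf A_0\tau_{2d}\mathsf A_0)=\frac1{4\pi}\iint a\{t/k(z)\}^2\cos(2td)\,dz\,dt+\tilde O(K^{3/4}+K^{5/4}|d|).$$

The leading term equals $K\rho(Kd)$. Together with (14), this proves Lemma 1(c). □

## Appendix D. Proof of Lemmas 2 and 3

**Coupling.** Let $\mathbb P$ be the empirical measure of the full sample or of any delete-one sample. Let $\mathbb F$ be its distribution function, and put $\mathbb G=n^{1/2}(\mathbb F-\Phi)$. The theorem of Komlós *et al.* [10] provides a Brownian bridge $B$ such that, for the full sample, $\sup|\mathbb G-B\circ\Phi|=O_P(n^{-1/2}\log n)$. After enlarging the space, we can write

$$\mathbb B(x):=B\{\Phi(x)\}=\xi\big(\phi^{1/2}\{1_{(-\infty,x]}-\Phi(x)\}\big).$$

With probability tending to one, $\max|X_i|\le T-2$. Simultaneously for all $n+1$ choices of $\mathbb P$,

$$\mathbb G-\mathbb B\lesssim n^{-1/2},\qquad\mathbb B\lesssim\phi^{1/2},\qquad\mathbb P(1/\phi)\lesssim1.\tag{16}$$

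The first bound holds because one deletion changes $\mathbb F$ by at most $1/n$. The second follows from the law of the iterated logarithm at the endpoints of the bridge. The third follows from Markov's inequality and $\mathrm E[1\{|X|\le T\}/\phi(X)]=2T$.

For $|x|>T-2$ we have $|\mathbb G(x)|+|\mathbb B(x)|\lesssim\{n\phi(x)\}^{1/2}$. This makes the tails negligible in the integrations by parts below. One such integration gives $Z_n=\xi(f_*)+o_P(1)$, with $f_*=H_4\phi^{1/2}/\sqrt{24}$.

**The Gaussian fit.** Write $y=x-\mu$ and $p_\mu(y)=L(-2\mu y)$. Direct calculation gives $\phi(\mu+y)\{1-p_\mu(y)\}=2\omega_\mu(y)$, which is even. For odd $u$ and $v$, with functions evaluated at $X-\mu$, it follows that

$$\mathrm E\{(1-p_\mu)v\}=0,\qquad\mathrm E\{p_\mu(1-p_\mu)uv\}=\int\omega_\mu uv.$$

Put $\beta_\mu(y)=\{1+\tanh(\mu y)\}^{1/2}$, and define on $W_O$ the Gaussian score

$$G_\mu(v)=-\int\mathbb B(\mu+y)\{(1-p_\mu)v\}'(y)\,dy=\xi(\tau_\mu\beta_\mu\mathsf V_\mu v).$$

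Its variance is $\int\omega_\mu v^2\le\|v\|_\mu^2$. Let $u_\mu\in W_O$ satisfy $\langle u_\mu,v\rangle_\mu=G_\mu(v)$ for all $v\in W_O$, and put

$$Q(\mu)=G_\mu(u_\mu)-\tfrac12\int\omega_\mu u_\mu^2.$$

With the odd projection $\Pi=(1-\mathsf R)/2$, we have $u_\mu=\mathsf V_\mu^*\Pi\beta_\mu\tau_{-\mu}\xi$. Hence

$$Q(\mu)=\operatorname{tr}\mathsf B_\mu+q(\mathsf B_\mu),\qquad\mathsf B_\mu=\tau_\mu\beta_\mu\mathsf A_\mu\Pi\beta_\mu\tau_{-\mu}.$$

Write the integral defining $G_\mu(v)$ in the variable $x$. Its derivative in $\mu$ involves only $v$, $v'$ and $v''$, with polynomially bounded coefficients. By (10) and (16), both $G_\mu(v)$ and this derivative are $\tilde O(K^2\|v\|_0)$. By (11), the derivative of $\langle u,v\rangle_\mu$ is $\tilde O(\|u\|_0\|v\|_0)$. Consequently

$$\|u_\mu\|_0\lesssim K^2,\qquad\|u_\mu-u_\nu\|_0\lesssim K^2|\mu-\nu|,\qquad Q(\mu)-Q(\nu)\lesssim K^4|\mu-\nu|.\tag{17}$$

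In particular, $Q(\mu)-Q([\mu])\lesssim1/n$.

Since $\beta_\mu^2-1$ is odd, $\Pi\beta_\mu^2\Pi=\Pi$, and so $\operatorname{tr}\mathsf B_\mu=\operatorname{tr}(\mathsf A_\mu\Pi)$. We also have $|\beta_\mu(y)-1|\le|\mu y|$ and

$$\tau_\mu\mathsf A_0\Pi\tau_{-\mu}=\tfrac12\tau_\mu\mathsf A_0\tau_{-\mu}+\mathsf C_\mu.$$

Thus (12) and (13) give

$$\operatorname{tr}\mathsf B_\mu-\operatorname{tr}\mathsf B_0\lesssim K\mu^2,\qquad\|\mathsf B_\mu-\mathsf B_0-\mathsf C_\mu+\mathsf C_0\|_{HS}\lesssim K^{1/2}|\mu|.$$

Applying (3) on the grid, we conclude that

$$Q(\mu)-Q(0)=F([\mu])-F(0)+\tilde O(K\mu^2+K^{1/2}|\mu|+n^{-1}).\tag{18}$$

The same bounds give $\|u_\mu\|_\mu^2\le2Q(\mu)\lesssim K$.

We shall need the weaker norm

$$|||u|||=\max_{j=0,1}\ \sup_{|y|\le T}\frac{|u^{(j)}(y)|}{\gamma_j(y)}+n^{-1}\|u\|_0.$$

By (10), $|||u|||\lesssim\|u\|_\mu$. For the Gaussian fit we have the stronger bound

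$$|||u_\mu|||\lesssim1.\tag{19}$$

Indeed, $u_\mu^{(j)}(y)$ is $G_\mu$ applied to the representer of $v\mapsto v^{(j)}(y)$. By (10), it is centered Gaussian with variance $\tilde O\{\gamma_j(y)^2\}$. A union bound gives the required estimate when both $\mu$ and $y$ lie on the grid. It extends to all points by (10), (17) and $|u'(y)-u'(y')|^2\le|y-y'|J(u)$, since $\gamma_j\ge1$.

**Comparison with the spline.** Put $\varepsilon=K^2n^{-1/2}$, which is polynomially small because $\alpha<1/4$. For $u,v,w\in W_O$, with functions under $\mathbb P$ evaluated at $X-\mu$,

$$\begin{aligned}n^{1/2}\mathbb P\{(1-p_\mu)v\}-G_\mu(v)&\lesssim\varepsilon\,|||v|||,\\\mathbb P\{p_\mu(1-p_\mu)uv\}-\int\omega_\mu uv&\lesssim\varepsilon\,|||u|||\;|||v|||,\\n^{-1/2}\mathbb P|uvw|&\lesssim\varepsilon\,|||u|||\;|||v|||\;|||w|||.\end{aligned}\tag{20}$$

To check these, note that $\phi=8K^{-4}k^4$ implies

$$\gamma_0\le\gamma_1\le K^2,\qquad\phi^{1/2}\gamma_0\gamma_1\le3K^2,\qquad\phi\gamma_0^3\le8K^2.$$

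For the first line of (20), integrate by parts against $\mathbb G-\mathbb B$; the coefficient is $\tilde O(n^{-1/2}\int_{-T}^T\gamma_1)$. For the second, integrate by parts against $\mathbb G$; by (16), the coefficient is

$$\tilde O\Big\{n^{-1/2}\int_{-T}^T(\phi^{1/2}+n^{-1/2})\gamma_0\gamma_1\Big\}=\tilde O(\varepsilon+\varepsilon^2).$$

In both cases the tails are absorbed, through (10), by the term $n^{-1}\|\cdot\|_0$. The third line follows from $\phi\gamma_0^3\le8K^2$ and the last bound in (16).

Define

$$H(u)=n\,\mathbb P\big\{\log L(-2\mu y+n^{-1/2}u)-\log L(-2\mu y)\big\}.$$

Linear functions have no roughness. Problem (1), or its delete-one version, therefore amounts to maximizing the concave function $\Psi(u)=H(u)-K^{-4}J(u)$, where $g=-2\mu y+n^{-1/2}u$.

The third derivative of $\log L$ is bounded. By Taylor's formula, (19) and (20), on the ball $\|u-u_\mu\|_\mu\le1$ we have

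$$\begin{aligned}H(u)&=G_\mu(u)-\tfrac12\int\omega_\mu u^2+\tilde O(\varepsilon),\\\Psi'(u)v&=\langle u_\mu-u,v\rangle_\mu+\tilde O(\varepsilon\|v\|_\mu),\\\Psi''(u)(v,v)&=-\{1+\tilde O(\varepsilon)\}\|v\|_\mu^2.\end{aligned}\tag{21}$$

Thus $\Psi$ has a unique maximizer in the ball, at distance $\tilde O(\varepsilon)$ from $u_\mu$. By concavity it is the unique global maximizer. Denote the full-sample maximizer by $\hat u_\mu$. The first line of (21) and $\|u_\mu\|_\mu\lesssim K^{1/2}$ give

$$H(\hat u_\mu)=Q(\mu)+\tilde O(K^{5/2}n^{-1/2}).\tag{22}$$

The last two lines of (21) also show that a delete-one Newton step from $\hat u_\mu$ has length $\tilde O(\varepsilon)$. Both kinds of delete-one fit therefore correspond to functions $u$ with $|||u|||\lesssim1$. Since $\phi\gamma_0\le8K^{1/2}$, (16) gives $\mathbb P\gamma_0\lesssim K^{1/2}$. This proves Lemma 3.

**The remaining part of the likelihood.** We have $\ell(\mu)=\ell_0(\mu)+H(\hat u_\mu)$, where

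$$\ell_0(\mu)=-\frac n2\log\hat\sigma_\mu^2+\sum_{i=1}^n\log p_\mu(X_i-\mu).$$

Write $\hat\sigma_\mu^2=(1+\mu^2)(1+\Delta_\mu)$. Both $\Delta_\mu$ and its derivative are uniformly $O_P(n^{-1/2})$. Hence $n\{\Delta_\mu-\log(1+\Delta_\mu)\}$ has derivative $O_P(1)$, and

$$\ell_0(\mu)-\ell_0(0)=-nD(\mu)+\sum_{i=1}^n\{\psi_\mu(X_i)-\mathrm E\psi_\mu(X)\}+O_P(|\mu|),\tag{23}$$

where

$$D(\mu)=\tfrac12\log(1+\mu^2)-\mu^2+\mathrm E\log\cosh\{\mu(X-\mu)\},$$

$$\psi_\mu(x)=\frac{x^2}2-\frac{(x-\mu)^2}{2(1+\mu^2)}-\mu(x-\mu)-\log\cosh\{\mu(x-\mu)\}.$$

The fourth-order Taylor polynomial of $\psi_\mu(x)$ in $\mu$ is $\mu^2/2+\mu^4(x^4-6x^2)/12$. The fifth and sixth derivatives in $\mu$ are bounded by $C(1+x^6)$. The centered sum of fifth derivatives is therefore uniformly $O_P(n^{1/2})$: bound it by its value at zero plus the integral of the absolute centered sum of sixth derivatives. So the sum in (23) equals

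$$(n/6)^{1/2}Z_n\mu^4+O_P(n^{1/2}|\mu|^5).$$

Combining this with (18), (22) and (23) proves (4).

Finally, $D(\mu)$ is the Kullback–Leibler divergence of $\frac12N(\mu,1)+\frac12N(-\mu,1)$ from $N(0,1+\mu^2)$. It is therefore even and positive for $\mu\ne0$, and it is continuous. From $\log\cosh t=t^2/2-t^4/12+t^6/45-17t^8/2520+O(t^{10})$ we obtain

$$\mathrm E\log\cosh\{\mu(X-\mu)\}=\frac{\mu^2}2+\frac{\mu^4}4-\frac{\mu^6}6+\frac{5\mu^8}{24}+O(\mu^{10}).$$

Thus $D(\mu)=\mu^8/12+O(\mu^{10})$, and compactness gives $D(\mu)\ge c\mu^8$ on $[-2,2]$. This proves Lemma 2. □
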